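# Planar Meshes with Prescribed Connectivity and Boundary: Hardness of Untangling and Topological Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretized shape optimization moves the vertices of a triangular mesh and keeps its connectivity. We ask whether a prescribed polygonal shape admits a mesh with a prescribed connectivity, and what the set of all such meshes looks like. The first question is known as mesh untangling. For polygons with arbitrarily many holes, we prove that it is complete for the existential theory of the reals. For simple polygons with coordinates given in binary, we prove that it is NP-hard. We also show that the set of meshes of a simple polygon can have the homotopy type of any finite simplicial complex, which answers a question of Y. Luo. The results on simple polygons rest on a construction which confines interior vertices of a mesh without attaching them to the boundary.

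**AMS subject classifications.** 65N50, 49Q10, 68Q17, 52C40

## 1 Introduction

When vertex positions serve as optimization variables, the connectivity of the initial mesh limits the shapes that can be reached. Herzog and Loayza-Romero [12, 13] describe the feasible set of such problems as a manifold of planar triangular meshes. In the bridge experiment of [13], they fix part of the boundary, and they eventually remesh because the connectivity prevents further progress. This raises two questions. Can one tell whether a given shape is representable without remeshing? And how are the meshes that represent it related to one another?

For convex shapes the answers are classical. A triangulated disc can be mapped onto any strictly convex polygon with the same number of boundary vertices by solving a linear system [9, 24]. The meshes of a convex polygon with a given connectivity, if there are any, form a topological ball [5]. For other shapes, one uses optimization methods which may fail [11], or one permits changes of the connectivity [25].

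Bing and Starbird [3] found a polygon whose set of meshes is disconnected. Luo [18] showed that each homotopy group can be nontrivial, and asked whether every finite CW complex occurs up to homotopy [18, Section 5].

The closest complexity results concern graph drawing. Patrignani [21] proved that extending a partial straight-line drawing is NP-hard. Lubiw, Miltzow and Mondal [17] proved ∃ℝ-completeness for drawing a graph in a closed polygonal region with holes, and left the simply connected case open. Here ∃ℝ ⊇ NP is the class of problems reducible in polynomial time to the solvability of real polynomial equations and inequalities. Their reduction encodes equations by forced contacts between the drawing and the boundary. A mesh cannot have such contacts, since its admissibility is an open condition. Embedding problems in higher dimensions are treated in [2].

#### Our Contributions

We prove three results.

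1. Untangling is ∃ℝ-complete for polygons with holes, the number of holes being part of the input (Theorem 4.3). Solvable instances may require exponentially many bits, and Patrignani's problem is ∃ℝ-complete as well (Corollary 4.4).
2. Every nonempty finite simplicial complex is homotopy equivalent to the set of meshes of some *simple* polygon with some fixed connectivity (Theorem 5.2). This answers Luo's question.
3. Untangling is NP-hard for simple polygons with coordinates given in binary (Theorem 5.3).

The meshes we construct contain nearly flat triangles, so we make no claim about meshes subject to a fixed quality bound. We also do not prove ∃ℝ-hardness for simple polygons.

Several ingredients have precedents. Sliding vertices and edges that pivot about reflex corners appear in [3, 17, 18]. Crossings are replaced by additions in [7], and squares are obtained from inversions in [1]. We need versions of these devices for strict inequalities. The main new ingredient is Proposition 5.1, which makes holes unnecessary.

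Section 2 fixes the setting. Section 3 builds meshes from arrangements of flat triangles. Section 4 treats polygons with holes, and Section 5 treats simple polygons. Section 6 concludes, and Appendix A contains a layout argument.

## 2 Meshes with a Prescribed Boundary

### 2.1 The Untangling Problem

A *polygonal domain* $P$ is a compact connected region bounded by disjoint simple polygons. It is a *simple polygon* if it has no holes. Let $\Delta$ be an oriented abstract triangulation of a disc with holes, whose oriented boundary cycles are identified with those of $P$, vertex by vertex. Interior edges may join two boundary vertices.

As in [13], a placement $Q$ of the vertices is an *admissible mesh* if it embeds $\Delta$ and all signed areas
$$A(q_i,q_j,q_k)=\tfrac12\det[q_j-q_i,\;q_k-q_j]$$
of its triangles are positive. We denote by $\mathcal X(\Delta;P)$ the set of admissible meshes whose boundary vertices have the positions prescribed by $P$. The *untangling problem* asks, for $\Delta$ and a domain $P$ with rational coordinates, whether $\mathcal X(\Delta;P)\neq\emptyset$.

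The following fact is standard; compare [16].

**Lemma 2.1.** *A placement with the prescribed boundary positions belongs to $\mathcal X(\Delta;P)$ if and only if all signed areas are positive.*

*Proof.* Suppose that the areas are positive. The number of preimages of a generic point under the piecewise affine map is the winding number of $\partial P$. It equals one inside $P$ and zero outside. The map is open on the interior of $\Delta$, so it maps this interior injectively into the interior of $P$. On the boundary it is bijective by assumption. ∎

In particular, the untangling problem belongs to ∃ℝ.

### 2.2 An Example with One Interior Vertex

Consider the hexagon with corners
$$h_1=(-2,0),\quad h_2=(-1,0),\quad h_3=(0,-1),\quad h_4=(2,0),\quad h_5=(1,0),\quad h_6=(0,1), \tag{2.1}$$
and join all corners to one interior vertex, the center. This mesh already encodes a disjunction.

**Lemma 2.2.** *Let the corners have positions $q_i$ sufficiently close to $h_i$. The admissible positions of the center form an open convex set, which is nonempty if and only if*
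$$A(q_1,q_2,q_5)>0\quad\text{or}\quad A(q_4,q_5,q_2)>0. \tag{2.2}$$

*Proof.* The center must lie strictly to the left of the six directed sides. It thus lies above the line $L=q_1q_2$, below $L'=q_4q_5$, and between $M=q_2q_3$ and $M'=q_5q_6$. These four conditions confine it to a small neighborhood of $[-1,1]\times\{0\}$, where the other two hold automatically.

They can be met if and only if the part of $L$ between $M$ and $M'$ has a point strictly below $L'$. It suffices to test the endpoints $q_2$ and $L\cap M'$. The latter lies below $L'$ exactly when $q_5=L'\cap M'$ lies above $L$. This gives (2.2). ∎

## 3 Scaffolds

Our meshes will be small perturbations of degenerate ones. This section reduces their study to the flat triangles and to copies of (2.1).

### 3.1 From Scaffolds to Meshes

A *lever* $e$ consists of three points $a$, $m=(1-\sigma)a+\sigma b$ and $b$, with $a\ne b$ and $0<\sigma<1$, together with a normal $n$ of the segment $ab$. We call $a,b$ its *ends* and say that $m$ *hangs* on it.

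The *condition* of the lever is $A_e>0$. Here $A_e$ is the signed area of the displaced points, oriented so that moving $m$ along $n$ makes it positive. The derivative $\ell_e$ of $A_e$ at the reference position is a positive multiple of
$$\xi\mapsto n\cdot\bigl(\xi_m-(1-\sigma)\xi_a-\sigma\xi_b\bigr). \tag{3.1}$$
Accordingly, we say that the lever *pushes* $m$ in direction $n$ and its ends in direction $-n$.

A *switch* is a translated and scaled copy of the filled hexagon (2.1), and its condition is (2.2). We call the two inequalities in (2.2) *alternatives*. Each concerns a collinear triple, with middle point $h_2$ or $h_5$, and we use the notation $A_e,\ell_e$ for these triples too.

**Definition 3.1.** A *scaffold* is a finite set of points, each either a *pin* or *free*, together with levers and switches on these points, such that the following hold.

1. Each lever segment and each switch contains only its own points of the scaffold. Two of them meet only in such points, and distinct switches are disjoint.
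2. If $m$ hangs on a lever with normal $n$, then $m$ belongs to no switch. Every other lever through $m$ ends at $m$ and lies on the side $n$.
3. Every pin belongs to exactly one lever or switch.
4. The free points can be ordered so that each has a *cage*. A cage of $v$ consists of three levers ending at $v$, whose pushes on $v$ positively span $\mathbb R^2$, and whose other points are pins or earlier free points.

The *regions* of a scaffold are the components of the complement of its segments and switches. The *region of a pin* is the one adjacent to it, taken on the side $n$ if the pin hangs. A scaffold is *exposed* if the region of every pin is the unbounded one.

A *bar* is a lever with free ends on which a pin hangs. A *stop* at a free point $v$ is a short lever ending at $v$ whose other two points are pins. Let $J$ be the counterclockwise rotation by $\pi/2$. A stop along a ray of direction $t$ can be made to push $v$ in either direction $\pm Jt$. Three stops with alternating signs, placed in any narrow unoccupied sector at $v$, therefore form a cage.

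**Proposition 3.2.** *For every scaffold there are a complex $\Delta$, a polygonal domain $P_0$ with all pins among its vertices, and constants $C,\varepsilon_0>0$ with the following property. Move the pins by at most $\varepsilon\le\varepsilon_0$, and let $P$ be the resulting domain. Let $X$ be the set of positions of the free points which satisfy all lever and switch conditions. Then:*

1. *In every element of $X$, each free point is within $C\varepsilon$ of its reference position.*
2. *$\mathcal X(\Delta;P)$ is homotopy equivalent to $X$. The two sets coincide if there are no switches.*

*One can take for $P_0$ a triangle with triangular holes or, if the scaffold is exposed, a simple polygon. For a scaffold with rational coordinates, $\Delta$, $P_0$, $C$ and $\varepsilon_0$ are computable in polynomial time.*

*Proof.* Enclose the scaffold in a large triangle. At each pin, remove a small triangular hole which lies in the region of the pin and has the pin as a corner.

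For an exposed scaffold, we can instead join the pins to the outer triangle by disjoint polygonal arcs in the unbounded region. For example, triangulate this region and route all arcs along a spanning tree of the dual graph. Removing a thin spike along each arc, with its tip at the pin, leaves a simple polygon.

Cut $P_0$ along the lever segments and remove the switches. Triangulate the remaining polygonal pieces by diagonals into non-degenerate triangles. As vertices, use the vertices of $P_0$ and the points of the scaffold, except that a hanging point is not a vertex on the side $-n$.

Now fill the cut along each lever with the abstract triangle $\{a,m,b\}$, and fill each switch with six triangles around a new center. Apart from the edges to these centers, distinct edges correspond to distinct segments. The result is therefore a simplicial complex $\Delta$ homeomorphic to $P_0$. The signed area of a lever triangle is $A_e$.

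We prove the first assertion by induction along the order of the free points. The cage of $v$ imposes three affine inequalities on its position $q_v$. Their coefficients differ by $O(\varepsilon)$ from those of $n_j\cdot(q_v-v)>0$, where the $n_j$ positively span the plane. For small $\varepsilon$ this forces $|q_v-v|=O(\varepsilon)$.

For small $\varepsilon_0$, the non-degenerate triangles therefore keep their orientation whenever the lever conditions hold. By Lemmas 2.1 and 2.2, forgetting the centers maps the open set $\mathcal X(\Delta;P)$ onto $X$ with convex fibers. A partition of unity yields a continuous section, and the straight-line homotopy in the fibers proves the second assertion.

For rational data, the construction uses polynomially many points of polynomial bit length. Each induction step multiplies $C$ by a number of polynomial bit length. This gives the complexity statement. ∎

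### 3.2 The Linear Model

A *linear system with alternatives* consists of finitely many mandatory strict affine inequalities and finitely many pairs of strict affine inequalities, called alternatives. A solution must satisfy at least one member of each pair.

The *pattern* of the system is the family of those sets $I$ of alternatives which can be satisfied together with the mandatory inequalities. The system is *robust* if, for every other $I$, there is not even a *weak* solution, that is, one with $\ge$ in place of $>$. We use two standard facts.

**(F1)** *The pattern determines the homotopy type of the solution set.* Indeed, the choices of one alternative from each pair give a cover by open convex sets. The pattern determines the nerve of this cover, and the nerve theorem applies [4].

**(F2)** *A robust system keeps its pattern and stays robust if its constant terms change by at most some $\eta>0$.* This follows from Farkas' lemma. Moreover, for small $\eta$, every $I$ in the pattern has a solution of norm at most $1/\eta$. For rational data, the size bounds of linear programming [22, Chapter 10] give such an $\eta$ of polynomial bit length.

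Assign an *offset* $b_e\in\mathbb R$ to every lever and alternative of a scaffold. Its *linear model* is obtained by replacing each inequality $A_e>0$ by
$$\ell_e(\xi)+b_e>0,\qquad \xi=0\text{ at the pins}.$$
We denote the solution set by $S(b)$. It is bounded because of the cages.

**Proposition 3.3.** *Suppose that an exposed scaffold has a robust linear model.*

1. *There are a simple polygon $P$ and a triangulated disc $\Delta$ with $\mathcal X(\Delta;P)\simeq S(b)$.*
2. *For rational data, one can compute in polynomial time an untangling instance on a simple polygon which is solvable if and only if $S(b)\ne\emptyset$.*

*Proof.* We first show that for every $b$ there is a displacement $\pi$ of all points, pins included, with
$$\ell_e(\pi)=b_e\quad\text{for all }e. \tag{3.2}$$
Every point is the middle point of at most one triple. Prescribe the vector $\pi_m-(1-\sigma)\pi_a-\sigma\pi_b$ for each triple, and put $\pi=0$ at the points that are not middle points. This is a square linear system, to which the maximum principle familiar from T-graphs [15] applies.

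Namely, suppose a coordinate of a homogeneous solution had a positive maximum. Take an extreme point of the convex hull of the maximizers. It is a middle point, so both ends of its triple are maximizers too, a contradiction. The same holds for negative minima. Thus the system is regular, and (3.2) follows from (3.1).

Displace the points by $\varepsilon(\pi+\xi)$, with $\xi=0$ at the pins. Since $A_e$ is a quadratic form vanishing at the reference position, its positivity is equivalent to
$$g_e(\xi,\varepsilon):=\ell_e(\xi)+b_e+\varepsilon A_e(\pi+\xi)>0. \tag{3.3}$$
Let $S_\varepsilon$ be the corresponding solution set, so that $S_0=S(b)$. By Proposition 3.2, the sets $S_\varepsilon$ lie in a common ball for small $\varepsilon\ge0$, and $S_\varepsilon\simeq\mathcal X(\Delta;P)$ for small $\varepsilon>0$.

For the first assertion, (F1) and (F2) allow us to take $b$ generic. Then the forms $\ell_e$ of any hyperplanes $\{\ell_e+b_e=0\}$ with a common point are linearly independent. By compactness, the $\xi$-gradients of the vanishing $g_e$ remain independent on a larger ball for small $\varepsilon$. A partition of unity gives a smooth vector field $(w(\xi,\varepsilon),1)$ which is tangent there to all hypersurfaces $\{g_e=0\}$. Its flow preserves the signs of all $g_e$, and it maps $S_0$ homeomorphically onto $S_\varepsilon$.

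For the second assertion, keep $b$ and take $\eta$ from (F2). Choose $\varepsilon$ of polynomial bit length such that the last term of (3.3) has modulus less than $\eta$ on the common ball. Then
$$S(b-\eta)\subset S_\varepsilon\subset S(b+\eta),$$
where $\eta$ is added to or subtracted from every offset. Both outer systems have the pattern of $S(b)$. ∎

## 4 Polygons with Holes

### 4.1 Plane Systems of Strict Inequalities

By a *system* we mean finitely many real variables and constraints of the following types, with rational coefficients:

- **(L)** $c_1x_1+\dots+c_kx_k>c_0$;
- **(C)** $x+y>xy$, or the reverse inequality $x+y<xy$;
- **(D)** a disjunction "$c_1x>c$ or $c_2y>c'$" with $c_1c_2\neq0$.

If constraints (C) occur, we only consider solutions with all variables in $(-1,1)$. Every constraint is then monotone in each of its variables. A system without (C) is a linear system with alternatives.

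A system is *plane* if its variable–constraint incidence graph is planar and has maximum degree at most three.

**Lemma 4.1.** *Every system $\Sigma$ can be converted in polynomial time into a plane system $\Sigma'$ with additional variables and no new constant terms, such that:*

1. *Solutions of $\Sigma'$ restrict to solutions of $\Sigma$.*
2. *Every solution of $\Sigma$ extends to $\Sigma'$, with the new variables arbitrarily close to fixed linear functions of the old ones.*
3. *In the absence of (C), the pattern and robustness are preserved.*

*A connected incidence graph remains connected.*

*Proof.* Shorten a long inequality (L) by replacing $c_1x_1+c_2x_2$ with a new variable $z$ and adding $z<c_1x_1+c_2x_2$. Repeat until all constraints have at most three variables.

Next, give every occurrence of a variable $x$ its own copy, and impose a chain
$$\dots<x_2'<x_1'<x<x_1''<x_2''<\cdots.$$
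A constraint receives a lower copy if increasing $x$ helps to satisfy it, and an upper copy otherwise. All degrees are now at most three.

Draw each constraint with its copies as a small star. Draw the chain inequalities as curves avoiding the stars, with polynomially many crossings. After inserting intermediate variables, each inequality takes part in at most one crossing, and each crossing involves four distinct variables. Replace a crossing of $x'<x$ and $y'<y$ by
$$u<x,\qquad v<y,\qquad z<u+v,\qquad x'<z-v,\qquad y'<z-u. \tag{4.1}$$
Call the last three constraints $C_1,C_2,C_3$. They form the cycle $u,C_1,v,C_2,z,C_3$ with the chord $C_1z$. The variables $x,y,x',y'$ attach to it in this cyclic order, so the crossing has disappeared.

The inequalities (4.1) imply $x'<x$ and $y'<y$. Conversely, these two inequalities allow us to choose $(u,v,z)$ arbitrarily close to $(x,y,x+y)$.

All implications above hold separately for each alternative, and the restriction argument also holds for weak solutions. This proves the third assertion. ∎

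The next proposition translates plane systems into scaffolds. Its proof is given in Appendix A.

**Proposition 4.2.** *For every plane system $\Sigma$ one can compute in polynomial time a rational scaffold, independent of the constant terms and with one switch per constraint (D), which has the following properties.*

1. *Suppose that $\Sigma$ has no constraints (D) and no constant terms. Given a rational $\varepsilon>0$, one can compute in polynomial time a displacement of the pins by at most $\varepsilon$ with two properties. A rational affine map of polynomial encoding length sends the set $X$ of Proposition 3.2 to solutions of $\Sigma$ with all variables in $(-\frac18,\frac18)$. Conversely, $X\neq\emptyset$ if $\Sigma$ has solutions arbitrarily close to zero.*
2. *Suppose that $\Sigma$ has no constraints (C) and is robust. One can compute in polynomial time offsets for which the linear model is robust and has the pattern of $\Sigma$.*
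3. *If the incidence graph is connected, so is the scaffold, and its regions correspond to the faces of the graph. Along every edge of the graph there are two bars which belong to no cage and have their pins on opposite sides of the edge.*

### 4.2 Completeness for the Existential Theory of the Reals

**Theorem 4.3.** *The untangling problem for polygonal domains with holes is ∃ℝ-complete. This remains true for triangles with triangular holes.*

*Proof.* We use the theorem of Mnëv [20] and Shor [23]; see also [19]. It states that the following problem is ∃ℝ-complete: given a sign $\chi_{ijk}\in\{\pm1\}$ for each triple $i<j<k$, are there points $p_1,\dots,p_n\in\mathbb R^2$ with
$$\chi_{ijk}\det[p_j-p_i,\;p_k-p_i]>0\quad\text{for all }i<j<k\,? \tag{4.2}$$
These inequalities are homogeneous, so a solvable instance has solutions arbitrarily close to zero.

By $4uv=(u+v)^2-(u-v)^2$, each inequality has the form
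$$\lambda_1^2+\lambda_2^2-\lambda_3^2-\lambda_4^2>0$$
with linear forms $\lambda_r$. We have $|\lambda_r|<\frac12$ when all coordinates lie in $(-\frac18,\frac18)$. Replace the inequality by $w_1+w_2-w_3-w_4>0$, together with $w_r<\lambda_r^2$ for $r=1,2$ and $w_r>\lambda_r^2$ for $r=3,4$.

The function $g(x)=x/(x-1)$ is a decreasing involution of $(-\infty,1)$ with $g(0)=0$. The constraints (C) say $y>g(x)$ and $y<g(x)$, respectively. Moreover,
$$g(\lambda)+g(-\lambda)=2g(\lambda^2).$$
Consequently, $w<\lambda^2$ is implied by
$$u_1<\lambda,\quad u_2<-\lambda,\quad v_1>g(u_1),\quad v_2>g(u_2),\quad 2z>v_1+v_2,\quad w<g(z). \tag{4.3}$$
Conversely, if $w<\lambda^2$, we can satisfy (4.3) by making its first five inequalities nearly tight. The auxiliary variables are then small when $\lambda$ is small. Reversing all inequalities treats $w>\lambda^2$.

We have obtained a system of types (L) and (C) without constant terms. It has arbitrarily small solutions if (4.2) is solvable. Otherwise it has no solution with all variables in $(-\frac18,\frac18)$. Lemma 4.1 preserves both properties. Part 1 of Proposition 4.2, with $\varepsilon=\varepsilon_0$ from Proposition 3.2, completes the reduction. Membership in ∃ℝ follows from Lemma 2.1. ∎

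**Corollary 4.4.**

1. *There are solvable untangling instances with holes, of size polynomial in $n$, for which every rational solution has encoding length $2^{\Omega(n)}$.*
2. *It is ∃ℝ-complete to decide whether a straight-line drawing of a subgraph extends to a crossing-free straight-line drawing of a given planar graph. This holds even for maximal planar graphs.*

*Proof.* For the first assertion, encode $0<x_{k+1}<x_k^2$ for $1\le k<n$ by (4.3). This system has arbitrarily small solutions, so the resulting instance is solvable. Every mesh yields, through an affine map of polynomial encoding length, a number $0<x_n<2^{-2^{n-1}}$.

For the second assertion, take an instance of Theorem 4.3 and prescribe the drawing of its boundary. All boundary cycles are triangles, so the graph of $\Delta$ is maximal planar. Its facial cycles are therefore the same in every crossing-free drawing. The outer triangle contains other prescribed vertices and must bound the outer face. Hence the extensions are exactly the elements of $\mathcal X(\Delta;P)$. Membership in ∃ℝ is clear. ∎

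**Remark 4.5.** Knowing an admissible reference mesh does not help. Solve (3.2) with all $b_e=1$. For small $\varepsilon$, the displacement $\varepsilon\pi$ gives an admissible mesh $Q_{\rm ref}$ of a nearby domain with the same outer triangle. Cairns [6] proved that any two meshes of a triangle with the same connectivity are joined by a path of meshes. Applied with the holes filled in, this shows that $\mathcal X(\Delta;P)$ lies in the manifold of [12, 13], which is the path component of $Q_{\rm ref}$. It is thus ∃ℝ-hard to decide whether a prescribed boundary occurs on that manifold.

## 5 Simple Polygons

The scaffolds of Proposition 4.2 have pins in their bounded regions, and each of these pins requires a hole. We now move them to the unbounded region.

### 5.1 Clearing a Region of Pins

The idea is as follows. If a chain of levers enforces $x_1<x_2$, then one further lever with the condition $x_2<x_1+\zeta$ enforces $\zeta>0$. We can arrange that all pins of the chain lie on one side of it, while the point measured by $\zeta$ lies on the other side. Three such inequalities confine this point almost as a pin would.

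**Proposition 5.1.** *Consider a connected scaffold with a robust linear model, and a bounded region $F$. Let $e$ be a bar that belongs to no cage and separates $F$ from the region $F'\ne F$ of its pin.*

*One can delete $e$ and its pin, make all pins of $F$ free, and add levers, so that the result is a connected scaffold with the following properties.*

1. *The regions other than $F$ and $F'$ are unchanged. The region $F'$ absorbs a part of $F$ and is the region of all new pins. The rest of $F$ is the region of no pin.*
2. *For suitable offsets, the linear model is robust and has the same pattern as before.*

*Rational coordinates can be preserved.*

*Proof.* We proceed in four steps.

**Step 1: Wires with all pins on the right.** Let $p_0,\dots,p_N$, with $N$ odd, be a simple polygonal arc which turns at every inner vertex. Suppose that the turns at $p_{2k-1}$ and $p_{2k}$ have opposite directions for each $k$. We make the vertices free points and turn the edges into levers.

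- Each edge $p_{2k}p_{2k+1}$ becomes a bar with its pin on the right.
- Each edge $p_{2k-1}p_{2k}$ is prolonged slightly beyond the end at which the arc turns left, up to a new pin. That end hangs on the resulting lever, whose normal points to the left.

At each inner vertex $p_k$, the incoming and outgoing levers bound a convex sector on the right of the arc. Let $t^-$ and $t^+$ be the directions of its two rays. In terms of the directions of travel $t_{\rm in}$ and $t_{\rm out}$, the four cases are these:

| $k$ | turn | $t^-$ | $t^+$ | push of incoming lever | push of outgoing lever |
|---|---|---|---|---|---|
| odd | right | $-t_{\rm in}$ | $t_{\rm out}$ | $Jt_{\rm in}$ | $-Jt_{\rm out}$ |
| odd | left | $-t_{\rm in}$ | $-t_{\rm out}$ | $Jt_{\rm in}$ | $Jt_{\rm out}$ |
| even | left | $t_{\rm in}$ | $t_{\rm out}$ | $Jt_{\rm in}$ | $Jt_{\rm out}$ |
| even | right | $-t_{\rm in}$ | $t_{\rm out}$ | $-Jt_{\rm in}$ | $Jt_{\rm out}$ |

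In every case, the pushes are $(-1)^kJt^-$ and $(-1)^kJt^+$.

Inside the sector, add a stop along $t^0=\alpha t^-+\beta t^+$, with $\alpha,\beta>0$, which pushes in direction $-(-1)^kJt^0$. We call it the *guide* at $p_k$. Add a cage of three further stops in the same sector. The resulting *wire* respects Definition 3.1, and all its pins are on its right.

Let $\ell_1,\dots,\ell_{2N-1}$ be the linear forms of the levers and guides in their order along the wire. Thus $\ell_{2k}$ belongs to the guide at $p_k$. Two properties follow from the table.

**(W1)** Given $\mu_{2k-1}>0$, there are $\mu_{2k},\mu_{2k+1}>0$ such that $\sum_{j=2k-1}^{2k+1}\mu_j\ell_j$ does not depend on $\xi_{p_k}$. By choosing $\beta/\alpha$, we can give $\mu_{2k+1}/\mu_{2k-1}$ any positive value.

**(W2)** Given $\xi_{p_0}$, the values of $\ell_1,\dots,\ell_{2N-2}$ can be prescribed arbitrarily. Indeed, the equations for $\ell_{2k-1}$ and $\ell_{2k}$ can be solved successively for $\xi_{p_k}$, since their pushes are linearly independent.

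**Step 2: Lining the region.** At each pin $z$ of $F$, draw three short segments into a narrow sector of $F$. We call them *prongs*. On each prong, mark the tip $a$ and an inner point $m$.

Since the scaffold is connected, $F$ minus the prongs is an open disc. Orient $e$ from $u$ to $v$, with $F$ on its left. Draw a simple polygonal arc which starts at $u$ with a short piece of $e$, follows the rest of the boundary of this disc at a small distance, and ends at $v$ with another short piece of $e$. The boundary that it follows is on its left.

The arc passes each prong twice, first moving away from $z$ and then returning. We make it touch the prong at $a$ and $m$ in one of two ways.

- *Contact on the return.* The arc turns right at $a$, left at the next vertex, and right at $m$. The four edges at $a$ and $m$ lie on the right of the line directed from $a$ to $z$.
- *Contact on the way out.* This is the mirror image of the first contact in the prong, traversed backwards.

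Use the first kind on the two outer prongs at $z$ and the second kind on the middle prong.

We now pair the turns as required in Step 1. In each contact, pair $a$ with the left turn between $a$ and $m$. Give every other corner a partner by inserting a slight bend of the opposite direction into an adjacent edge. Do not use for this purpose the first edge, the last edge, or the two edges between $a$ and $m$. Sufficiently slight bends preserve all earlier properties. In a contact on the return, we then have $a=p_k$ and $m=p_{k+2}$ with $k$ odd.

Delete $e$ and its pin, and turn the arc into a wire. Make each $z$ free. Turn each prong into a lever with ends $a,z$ on which $m$ hangs, with the normal pointing to the side of the contact.

The middle prong has the opposite sign to the two outer ones, so the three prongs form a cage of $z$. Order the free points with the inner wire vertices first, then the former pins, and then the old free points. If all stops and prolongations are short, Definition 3.1 holds. The part of $F$ on the right of the wire merges with $F'$, which proves the first assertion.

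**Step 3: Choice of the guides.** Consider a contact on the return, and put $t=z-a$. The prong pushes $a$ and $z$ in direction $Jt$, and $m$ in direction $-Jt$. Choose the guides at $a$ and $m$ arbitrarily.

Both points have odd index. At each of them, the incoming lever, the guide and the outgoing lever therefore push in the directions $-Jt^-$, $Jt^0$ and $-Jt^+$. Moreover, $t^-,t^0,t^+,t$ are in counterclockwise order within an open half-plane.

At $a$, the vector $t^+$ is thus a positive combination of $t^0$ and $t$. Hence positive multiples of the guide and the outgoing lever cancel the push of the prong. At $m$, the vector $t^0$ is a positive combination of $t^-$ and $t$. Hence positive multiples of the guide and the incoming lever cancel the push of the prong there.

This determines positive multipliers for the two levers between $a$ and $m$. By (W1), the guide at the vertex between them can be chosen to balance these multipliers. We obtain
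$$\ell_{\rm prong}(\xi)+\sum_{j=2k}^{2k+4}\nu_j\,\ell_j(\xi)=n_z\cdot\xi_z,\qquad \nu_j>0, \tag{5.1}$$
where $n_z$ is a positive multiple of the push of the prong on $z$. The construction in Step 1 is invariant under reflection combined with reversal of the arc. An identity of the same form therefore holds for contacts on the way out.

Next, apply (W1) at all inner vertices. The first and last bars lie on $e$ and push $u$ and $v$ to the left, as $e$ did. The guide at $p_1$ belongs to no contact, and we use it to match the ratio of the two end coefficients. This gives
$$\sum_{j=1}^{2N-1}\mu_j\,\ell_j(\xi)=\ell_e(\xi),\qquad \mu_j>0. \tag{5.2}$$
Apart from open conditions, all choices so far amount to linear equations with rational coefficients if the original coordinates are rational.

**Step 4: Choice of the offsets.** Keep the old offsets. Give the last bar of the wire the offset $b_e/\mu_{2N-1}$, and give its other levers and its guides the offset zero. Give each prong a small offset $\delta>0$, and each new cage stop a large offset $R$.

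Suppose that a set $I$ of alternatives has a weak solution in the new model. By (5.2), it satisfies $\ell_e(\xi)+b_e\ge0$. By (5.1), each former pin satisfies $n_z\cdot\xi_z\ge-\delta$ for three positively spanning vectors, so $|\xi_z|\le C\delta$.

The old free points thus form a weak solution of the old model with offsets changed by at most $C'\delta$. The constants do not depend on $R$. For small $\delta$, (F2) shows that $I$ belongs to the old pattern.

Conversely, let $I$ belong to the old pattern and take a solution. Put $\xi_z=0$ at the former pins. By (W2), give $\ell_1,\dots,\ell_{2N-2}$ small positive values. Then (5.2) yields the condition of the last bar, and (5.1) yields those of the prongs. The new cage conditions hold if $R$ is large, and one $R$ serves for the finitely many sets $I$.

The new model therefore has the old pattern and is robust. ∎

### 5.2 Universality

**Theorem 5.2.** *For every nonempty finite simplicial complex $K$, there are a simple polygon $P$ and a triangulated disc $\Delta$ such that $\mathcal X(\Delta;P)$ is homotopy equivalent to $K$.*

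*Proof.* After barycentric subdivision, every set of pairwise adjacent vertices of $K$ is a simplex. Number the vertices $1,\dots,n$ and consider the system
$$\begin{gathered}0<x_i<n+2\quad(1\le i\le n),\qquad x_1+\dots+x_n>n+1,\\ x_i<1\ \text{ or }\ x_j<1\quad\text{for all non-adjacent } i\neq j.\end{gathered} \tag{5.3}$$
For every solution, the set $\{i:x_i\ge1\}$ is a nonempty simplex. The solution set $V$ is therefore the union of the open convex sets
$$V_\sigma=\Bigl\{x\in(0,n+2)^n:\ \sum_i x_i>n+1,\ \ x_j<1\text{ for }j\notin\sigma\Bigr\},\qquad\sigma\in K.$$
Some of these sets have a common point exactly when the corresponding simplices have a common vertex. This cover thus has the same nerve as the cover of $K$ by its closed simplices, and $V\simeq K$.

The system (5.3) is robust. A set of alternatives is solvable unless it demands $x_i<1$ for every $i$. In that case, even the weak inequalities give $\sum_i x_i\le n$.

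Lemma 4.1 and Proposition 4.2 give a connected scaffold whose linear model is robust and has the pattern of (5.3). Choose a spanning tree of the dual of the incidence graph, rooted at the unbounded face. By part 3 of Proposition 4.2, each bounded region is separated from its parent by a bar that belongs to no cage and has its pin in the parent.

Apply Proposition 5.1 to the bounded regions, treating children before parents. When a region is treated, its parent has not yet been cleared, so the chosen bar still has its pin. After finitely many steps, all pins belong to the unbounded region.

The final scaffold is exposed, and its linear model is robust and has the pattern of (5.3). The theorem follows from (F1) and Proposition 3.3. ∎

Every finite CW complex is homotopy equivalent to a finite simplicial complex. The question of [18] therefore has an affirmative answer.

### 5.3 NP-Hardness

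Clearing nested regions may increase the number of pins exponentially. We avoid this by using a system in which every bounded face touches the unbounded one.

**Theorem 5.3.** *The untangling problem is NP-hard for simple polygons with coordinates given in binary.*

*Proof.* We reduce from the NP-complete partition problem [14]. Given positive integers $w_1,\dots,w_n$ with even sum $W$, it asks for a subset with sum $W/2$. Consider
$$\begin{gathered}x_i>0,\quad y_i>0,\quad (x_i>w_i\ \text{ or }\ y_i>w_i),\quad s_i>s_{i-1}+x_i,\quad t_i>t_{i-1}+y_i\qquad(1\le i\le n),\\ s_0>0,\quad t_0>0,\quad s_n<\tfrac{W+1}2,\quad t_n<\tfrac{W+1}2.\end{gathered} \tag{5.4}$$
A set of alternatives is solvable if and only if the weights it assigns to the $x_i$, and those it assigns to the $y_i$, each sum to at most $W/2$. By integrality, the same criterion applies to weak solutions. Hence (5.4) is robust, and it is solvable exactly when a partition exists.

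The system is plane. Its incidence graph is a subdivided ladder with pendant edges, and the weights enter only through constant terms. Draw the ladder periodically and carry out the local replacements of Appendix A periodically. The bounded regions of the scaffold are then translates of one fixed region, and each is adjacent to the unbounded region.

Clear all of them by translates of one fixed rational instance of Steps 2 and 3 of Proposition 5.1. This gives an exposed scaffold with $O(n)$ points. Step 4 applies to all regions simultaneously. By (F2), the common values of $\delta$ and $R$ can be chosen with polynomial bit length. Part 2 of Proposition 3.3 completes the reduction. ∎

## 6 Conclusions and Outlook

The good behavior of meshes of convex polygons does not extend to general shapes. Unless P = NP, no polynomial-time algorithm decides whether a simple polygon can be meshed with a given connectivity. With holes, the question is as hard as the solvability of arbitrary real polynomial systems. Even without holes, the meshes of a single shape can form a space of any finite homotopy type.

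Two questions remain open. Our reduction does not show ∃ℝ-hardness for simple polygons, because its size can grow exponentially with the nesting depth of the regions. It would also be useful to know whether untangling becomes tractable when a solution with a fixed lower bound on its angles is known to exist.

## Appendix A: Proof of Proposition 4.2

The construction has four steps.

**Step 1: Gadgets.** Each free point receives a *rail*, which is a line through it with a direction $t$. With one exception below, $t=(0,1)$. For the moment, keep the pins in place and displace each free point only by $yt$. A non-vertical lever whose free points have vertical rails then imposes an exactly linear inequality on the coordinates $y$.

Each variable is represented by one free point. Each constraint is represented by a gadget with one free *terminal* per variable.

For (L), use a non-vertical stop, a non-vertical bar, or a non-vertical lever with three free points. It imposes $\sum_j\gamma_jy_j>0$ with all $\gamma_j\ne0$.

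For (D), use a switch with terminals $h_1,h_4$ and four pins. Its alternatives are $y_{h_1}>0$ and $-y_{h_4}>0$.

For (C), take terminals $u=(-2,-2)$ and $v=(2,-2)$, and a free point $w=(0,0)$ with rail direction $(1,0)$. Join $w$ to $u$ and to $v$ by bars with pins at the midpoints. If both normals point downwards, the conditions for small displacements are
$$y_u>\frac{y_w}{1+y_w},\qquad y_v>\frac{-y_w}{1-y_w}.$$
Eliminating $y_w$ gives $y_u+y_v>2y_uy_v$, and $y_w$ is small when $y_u,y_v$ are. Reversing both normals reverses the inequality. If the gadget is scaled by $h$, we obtain (C) in the variables $2y_u/h$ and $2y_v/h$.

**Step 2: Chains.** Consider a polygonal arc without vertical edges and with non-parallel consecutive edges. Turn its edges into bars whose pins are alternately below and above. The conditions have the form
$$\pm\bigl((1-\sigma_j)y_{j-1}+\sigma_jy_j\bigr)>0$$
with alternating signs. After multiplying each $y_j$ by a nonzero constant, they read $\tilde y_0>\tilde y_1>\dots>\tilde y_N$.

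By choosing the parity of $N$, the first sign and one ratio $\sigma_j$, we can thus impose $\gamma y_N<cy_0$ for any nonzero rationals $\gamma,c$. The inner coordinates are small when the two end coordinates are.

Take a straight-line grid drawing of the incidence graph [10]. Replace its constraint nodes by small gadgets and its edges by disjoint chains with a bounded number of bends. All coordinates can be chosen rational, with polynomial bit length.

For (L), let the $j$-th chain impose $\gamma_jy_j<c_jx_j$. For (C) and (D), likewise bound each terminal by the appropriate multiple of its variable, in the direction in which the constraint is monotone. Eliminating the terminals and the inner points of the chains then recovers $\Sigma$, with its constant terms set to zero.

We make three local provisions.

- A chain meets its terminal in a direction not parallel to the lever or alternative there. If the terminal hangs, the chain arrives from the side $n$.
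- The at most three chains at a variable leave within a narrow sector pointing to the right. Their order is such that a line through the point separates the bars pushing upwards from those pushing downwards. This is compatible with any cyclic order of three chains.
- Every chain contains two consecutive bars that advance in the same horizontal direction. Their pins lie on opposite sides of the chain.

**Step 3: Cages.** Call the levers and alternatives constructed so far *working*. At each free point there is a vector $d$, not parallel to the rail, which has negative inner product with all working pushes. At a variable, take $d$ along the separating line, with the appropriate sign. Every other free point has exactly two working pushes, and they are linearly independent.

Write a general displacement as $yt+sd$. Perturb $d$ so that neither $t+d$ nor $t-d$ is parallel to a working lever at the point. Add stops along the three lines of directions $t$, $t+d$ and $t-d$. On each line, at least one ray is unoccupied and complies with Definition 3.1.

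Choose the normals so that, after the pins of the last two stops are translated by $Rd$, the three conditions read
$$s>0,\qquad s-y<R,\qquad s+y<R. \tag{A.1}$$
These stops form a cage. We have now obtained a scaffold. Its gadgets are contractible and its stops are attached at one end only, so the last provision of Step 2 gives the third assertion.

**Step 4: Verification.** For the first assertion, translate the pins as above, with a small $R<\frac18$. The derivative of every working $A_e$ with respect to the coordinate $s$ of any of its free points is negative at the reference position. Since $A_e$ is quadratic, this remains true throughout (A.1) for a suitable $R$ of polynomial bit length. We also take $R$ small compared with $\varepsilon$ and with the sizes of the gadgets.

Given an element of $X$, we may therefore put all $s=0$ without violating a working condition. By Steps 1 and 2, the coordinates $y$ of the variable points solve $\Sigma$, and they lie in $(-R,R)$. Conversely, a sufficiently small solution of $\Sigma$ extends to coordinates $|y|<R$ that satisfy all working conditions with $s=0$. These conditions are strict, so they persist for small $s>0$.

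For the second assertion, use offsets to insert the constant terms of $\Sigma$ into the gadgets and to put the cages into the form (A.1). All other offsets are zero. In a weak solution of the linear model, putting $s=0$ decreases no working form. We thus obtain a weak solution of $\Sigma$ with the same alternatives.

Conversely, every solution of $\Sigma$ extends to a solution of the linear model with the same alternatives, provided that $R$ is large. By (F2), one $R$ of polynomial bit length serves for the whole pattern. The linear model therefore has the pattern of $\Sigma$ and is robust. ∎
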